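# Sharp Constants for Aggregation at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $N$ predictors and $n$ i.i.d. observations, model selection aggregation asks for a predictor whose risk is nearly that of the best of the $N$. For every bounded convex loss, we determine the smallest excess risk that can be guaranteed with probability $1-\delta$, including the leading constant. The answer is a single-letter function of $(\ln N)/n$ and $\ln(1/\delta)/n$. A multiplicative-weights procedure attains it for all $n$, $N$ and $\delta$, and a matching lower bound holds when $N\to\infty$ and $\ln(N/\delta)/n\to0$.

For least squares we evaluate the function in closed form and find a phase transition at $\delta=1/N$. The same function gives the leading constants of the expected excess risk and of the regret in prediction with expert advice.

## 1 Introduction

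We observe independent pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ from an unknown distribution, and we are given a dictionary of predictors $f_1,\dots,f_N$. The risk of a predictor is $L(f)=\mathbb E\,\ell(f(X),Y)$. In *model selection aggregation* [14, 19], the goal is to construct a predictor $\hat f$, not necessarily from the dictionary, with small excess risk

$$\mathcal E(\hat f)=L(\hat f)-\min_{j\le N}L(f_j).$$

For the standard losses, the optimal order of magnitude is well understood. In bounded least squares it is $(\ln N)/n$ in expectation and $\ln(N/\delta)/n$ with probability $1-\delta$. Several quite different procedures attain the latter rate [1, 10, 11, 20, 25].

The rate does not tell us whether any of these procedures is optimal, or how the size of the dictionary trades off against confidence. For the expected risk, Audibert [2] proved upper and lower bounds with explicit constants, but a gap remained between them. In deviation, to our knowledge, the optimal constant was unknown even for least squares.

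We determine the constant for all bounded convex losses. Two special cases read as follows.

**Corollary 1 (Informal).** *Let $N\to\infty$ and $\ln(N/\delta)/n\to0$, with $\delta\le1/2$. The smallest excess risk that can be guaranteed with probability $1-\delta$ is asymptotically equal to the following.*

- *For square loss, with outcomes and predictions in $[-B,B]$:*
$$\frac{2B^2}{n}\Big(\sqrt{\ln N}+\sqrt{\ln(1/\delta)}\Big)^2\ \text{ if }\delta\ge\frac1N,\qquad \frac{4B^2}{n}\ln\frac N\delta\ \text{ if }\delta\le\frac1N .$$
- *For absolute loss on $[0,1]$:* $\ \big(\sqrt{\ln N}+\sqrt{\ln(1/\delta)}\big)/\sqrt{2n}$.

*For square loss, the displayed expressions are also upper bounds for all $n$, $N$ and $\delta$.*

The two regimes for square loss correspond to two ways in which a sample can mislead. When $\delta\ge1/N$, the hardest problems have maximal noise, and an unlucky fluctuation hides the best predictor. When $\delta<1/N$, they also contain a rare event that the best predictor foresees perfectly but that is missing from the sample.

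The general result also shows that moderate confidence is free. If $\ln(1/\delta)=o(\ln N)$, the optimal high-probability bound agrees to first order with the optimal expected risk. Both agree with the per-round minimax regret on adversarial sequences.

Section 2 defines the function that governs these quantities. Sections 3 and 4 contain the upper and lower bounds. Section 5 combines them and treats particular losses, and Section 6 spells out the procedure for least squares. Earlier work is discussed in Section 7. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Assumptions and Definitions

Predictions lie in a compact convex subset $\mathcal A$ of a normed space, and outcomes lie in a measurable space $\mathcal Y$. The loss $\ell:\mathcal A\times\mathcal Y\to[0,1]$ is convex and continuous in its first argument and measurable in its second. Other bounded losses are handled by rescaling. Classification is included by letting $\mathcal A$ be the simplex of randomized predictions.

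Subtracting a function of $y$ from the loss changes no excess risk, so we assume $\min_a\ell(a,y)=0$ for every $y$. We exclude the trivial case in which one prediction has zero loss on all outcomes.

For a finitely supported nonnegative measure $m$ on $\mathcal Y$, write $|m|$ for its mass and

$$H(m)=\min_{a\in\mathcal A}\sum_y m(y)\ell(a,y)$$

for its Bayes risk. The function $H$ is concave, positively homogeneous, nondecreasing and 1-Lipschitz in $\ell_1$.

### 2.2 Minimax Formulation

A procedure maps the dictionary and the sample, possibly with extra randomness, to an $\mathcal A$-valued predictor. We study three quantities.

- The *minimax quantile* $\mathcal M_\delta(n,N)$ is the infimum of all $t$ for which some procedure satisfies $\mathbb P(\mathcal E(\hat f)>t)\le\delta$ for every covariate space, dictionary and distribution.
- $\mathcal M(n,N)$ is the corresponding minimax value of $\mathbb E\,\mathcal E(\hat f)$.
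- $\mathrm{Reg}(n,N)$ is the minimax regret over $n$ rounds against the best of $N$ experts, when advice and outcomes are chosen adversarially.

Throughout, $N\ge2$ and $0<\delta<1$. Whenever $n$, $N$ and $\delta$ are given, we write

$$r=\frac{\ln N}{n},\qquad d=\frac{\ln(1/\delta)}{n}.$$

### 2.3 Value of Information

An *array* is a finitely supported nonnegative function $P(s,u,y)$, where $s,u$ are labels and $y\in\mathcal Y$. Think of $s$ as public side information and of $u$ as a private signal. The *value* of the signal is the reduction in Bayes risk that it provides:

$$\operatorname{val}(P)=\sum_sH\Big(\sum_uP(s,u,\cdot)\Big)-\sum_{s,u}H\big(P(s,u,\cdot)\big)\ \in[0,|P|].$$

We use the unnormalized relative entropy

$$D(Q\|P)=\sum\Big(Q\ln\frac QP-Q+P\Big).$$

For every real function $\phi$, it satisfies the standard inequalities

$$D(Q\|P)\ge\sum Q\phi-\sum P(e^\phi-1),\qquad D(Q\|P)\ge\sum\big(\sqrt Q-\sqrt P\big)^2. \tag{1}$$

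An array $R$ is *null* if $R(s,u,y)=w_s(u)\nu_s(y)$ for probability vectors $w_s$ and measures $\nu_s$. Let $I(Q)$ be the minimum of $D(Q\|R)$ over null arrays $R$. The minimum is attained at $R=Q(s,u)Q(s,y)/Q(s)$. For a probability array, $I(Q)$ is therefore the conditional mutual information of $u$ and $y$ given $s$.

**Definition 1.** For $r,d\ge0$, let

$$V(r,d)=\sup\big\{\operatorname{val}(P):\ P,Q\text{ probability arrays},\ I(Q)\le r,\ D(Q\|P)\le d\big\}.$$

Here $P$ describes the true relation between the best predictor and the outcome. With probability about $e^{-nd}=\delta$, the sample looks as if it came from $Q$. It then carries at most $nr=\ln N$ nats about the identity of that predictor.

**Lemma 2.** *The function $V$ is concave, nondecreasing and $[0,1]$-valued. In particular, $V(cr,cd)\ge cV(r,d)$ for $0\le c\le1$, and the reverse inequality holds for $c\ge1$. There is a constant $c_\ell>0$ such that $V(r,d)\ge c_\ell(r+d)$ whenever $r+d\le\ln2$.*

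## 3 Upper Bounds

We first describe $V$ by linear inequalities and then turn each inequality into a procedure.

**Definition 2.** A *certificate* is a tuple $(\lambda,\mu,\alpha,\gamma)$ with $\lambda,\mu>0$ such that, for all arrays $P$ and $Q$,

$$\operatorname{val}(P)\le\lambda I(Q)+\mu D(Q\|P)+\alpha|P|+\gamma|Q|. \tag{2}$$

**Lemma 3.** *For $r,d>0$, the infimum of $\lambda r+\mu d+\alpha+\gamma$ over all certificates equals $V(r,d)$.*

Given a certificate, define

$$T(a,b,y)=1+\frac{\alpha-\ell(a,y)+\ell(b,y)}{\mu}.$$

**Lemma 4.** *For every strictly positive probability vector $w$ and all $b_1,\dots,b_N\in\mathcal A$, there is a prediction $a\in\mathcal A$ such that, for every $y$, all the numbers $T(a,b_j,y)$ are positive and*

$$\sum_{j=1}^Nw_j\,T(a,b_j,y)^{-\mu/\lambda}\le e^{\gamma/\lambda}. \tag{3}$$

*The prediction can be chosen as a Borel function of $(w,b_1,\dots,b_N)$.*

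This yields the following procedure. Start with uniform weights $w_1$. At step $t$, let $\hat f_t(x)$ be the prediction given by Lemma 4 for $w_t$ and $f_1(x),\dots,f_N(x)$. Update the weights and form the output by

$$w_{t+1,j}\propto w_{t,j}\,T\big(\hat f_t(X_t),f_j(X_t),Y_t\big)^{-\mu/\lambda},\qquad \hat f=\frac1n\sum_{t=1}^n\hat f_t. \tag{4}$$

To see why a power replaces the usual exponential, put $z=\ell(a,y)-\ell(b,y)-\alpha$. The update controls the sum of

$$-\mu\ln(1-z/\mu)=z+\frac{z^2}{2\mu}+\cdots,$$

which is the regret plus a nonnegative offset. The offset pays for the passage from observed losses to risks.

**Theorem 5.** *With probability at least $1-\delta$, procedure (4) satisfies $\mathcal E(\hat f)\le\lambda r+\mu d+\alpha+\gamma$. Hence, for all $n$, $N$ and $\delta$,*

$$\mathcal M_\delta(n,N)\le V(r,d).$$

*Moreover, $\mathcal M(n,N)\le V(r,0)$ and $\mathrm{Reg}(n,N)\le nV(r,0)$.*

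The last two inequalities are the usual analysis of the Aggregating Algorithm [22], expressed through $V$.

## 4 Lower Bounds

The hard instances are built from a nearly optimal pair in Definition 1. That pair changes as $r$ and $d$ tend to zero, so we need uniform control of its likelihood ratios.

Truncation alone does not suffice, because events that are much likelier under $P$ than under $Q$ may carry a constant fraction of the value. We replace all such events by a suitably weighted copy of one fixed array.

**Lemma 6.** *There is a constant $C_\ell$ with the following property. For every $\varepsilon\in(0,1/4)$ there are $K\ge1$ and $t_0\in(0,\ln2]$ such that, whenever $0<r+d\le t_0$, some probability arrays $P,Q,R$, with $R$ null, satisfy*

$$D(Q\|R)\le(1-\varepsilon)r,\qquad D(Q\|P)\le(1-\varepsilon)d,$$

$$P\le KR,\qquad Q\le KR,\qquad \operatorname{val}(P)\ge(1-C_\ell\varepsilon)V(r,d).$$

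Fix these arrays, write $R(s,u,y)=w_s(u)\nu_s(y)$, and restrict attention to the support of $R$. A covariate is a tuple $x=(s,u_1,\dots,u_N)$. Define the distributions

$$P_j(x,y)=P(s,u_j,y)\prod_{i\ne j}w_s(u_i),\qquad Q_j(x,y)=Q(s,u_j,y)\prod_{i\ne j}w_s(u_i). \tag{5}$$

Let $f_j(x)$ be a prediction attaining $H(P(s,u_j,\cdot))$. Then $f_j$ is a Bayes predictor for $P_j$. Consequently the excess risk under $P_j$, denoted $\mathcal E_j$, is nonnegative.

We need to show that no predictor is good for many of the $P_j$ at once. For a uniformly convex loss, this would follow from the offset argument of [15], in which a negative term supplied by curvature absorbs the fluctuations of an empirical average. We have no curvature assumption, but $V$ supplies such a term.

**Lemma 7.** *Let $0<r+d\le\ln2$, $V=V(r,d)$ and $\eta=\min\{1/2,(r+d)/(8V)\}$. Let $a$ attain $H(m)$, and put $Z_b=\ell(a,\cdot)-\ell(b,\cdot)$. Then, for all $b\in\mathcal A$,*

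$$\sum_ym(y)Z_b(y)\le2V|m|-\frac\eta2\sum_ym(y)Z_b(y)^2 .$$

**Lemma 8.** *There is an integer $M$, depending only on $\varepsilon$ and the loss, such that for every predictor $f$ the set*

$$\Lambda(f)=\big\{j:\ \mathcal E_j(f)<\operatorname{val}(P)-\varepsilon V(r,d)\big\}$$

*has fewer than $M$ elements.*

A successful procedure thus produces a short list containing the true index. A sample from $Q_j$ carries too little information for this. A change of measure from $Q_j$ to $P_j$ then gives the lower bound.

**Theorem 9.** *For every $\varepsilon>0$ there are $N_0$ and $t_0>0$, depending only on $\varepsilon$ and the loss, such that the following hold for $N\ge N_0$.*

1. *If $\delta\le1/2$ and $r+d\le t_0$, then $\mathcal M_\delta(n,N)\ge(1-\varepsilon)V(r,d)$.*
2. *If $r\le t_0$, then both $\mathcal M(n,N)$ and $\mathrm{Reg}(n,N)/n$ are at least $(1-\varepsilon)V(r,0)$.*

The dictionary in (5) contains the Bayes predictor. To first order, misspecification therefore does not increase the minimax risk.

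## 5 Minimax Risks

Theorems 5 and 9 together give the main result. We write $\sim$ when the ratio of the two sides tends to one.

**Theorem 10.** *Fix a loss as in Section 2.1. Along any sequence with $N\to\infty$, $\delta\le1/2$ and $\ln(N/\delta)/n\to0$,*

$$\mathcal M_\delta(n,N)\sim V\Big(\frac{\ln N}n,\frac{\ln(1/\delta)}n\Big),\qquad \mathcal M(n,N)\sim\frac{\mathrm{Reg}(n,N)}n\sim V\Big(\frac{\ln N}n,0\Big).$$

The dictionary may grow arbitrarily slowly with $n$, and no relation between $\delta$ and $N$ is required.

**Corollary 11.** *If, in addition, $\ln(1/\delta)=o(\ln N)$, then $\mathcal M_\delta(n,N)\sim\mathcal M(n,N)$.*

### 5.1 Square loss

**Proposition 12.** *Let $\mathcal A=\mathcal Y=[0,1]$ and $\ell(a,y)=(a-y)^2$. For each $\beta\in(0,1]$, the tuple $\big(\frac1{2-\beta},\frac1\beta,0,0\big)$ is a certificate. Consequently,*

$$V(r,d)\le\inf_{0<\beta\le1}\Big\{\frac r{2-\beta}+\frac d\beta\Big\}=\begin{cases}\frac12(\sqrt r+\sqrt d)^2,&d\le r,\\ r+d,&d\ge r.\end{cases}$$

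*The ratio of the two sides tends to one as $r+d\to0$.*

Rescaling to $[-B,B]$ multiplies the loss by $4B^2$. This gives the first part of Corollary 1. It also gives $\mathcal M(n,N)\sim2B^2(\ln N)/n$.

### 5.2 Absolute loss

**Proposition 13.** *For every loss in Section 2.1,*

$$V(r,d)\le(1+o(1))\frac{\sqrt r+\sqrt d}{\sqrt2}\qquad\text{as } r+d\to0.$$

*Equality holds for $\ell(a,y)=|a-y|$ with $\mathcal A=[0,1]$ and $\mathcal Y=\{0,1\}$ or $[0,1]$.*

This gives the second part of Corollary 1. It also shows that randomized binary classification is a hardest problem among all $[0,1]$-valued convex losses, at every confidence level covered by Theorem 10.

### 5.3 Mixable losses

A loss is *$\eta$-mixable* [22] if, for every probability vector $w$ and all predictions $b_j$, some $a$ satisfies $e^{-\eta\ell(a,y)}\ge\sum_jw_je^{-\eta\ell(b_j,y)}$ for all $y$. Let $\eta_*$ be the supremum of such $\eta$.

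**Corollary 14.** *If the loss is mixable, $N\to\infty$ and $(\ln N)/n\to0$, then $\mathcal M(n,N)\sim(\ln N)/(\eta_*n)$. In particular, for $\ell(a,y)=|a-y|^q$ on $[-B,B]$ with $1<q\le2$,*

$$\mathcal M(n,N)\sim\frac{qB^q}{q-1}\cdot\frac{\ln N}n.$$

For these losses, the gap in [2] therefore closes at the upper bound.

### 5.4 Scope

The lower bound needs $N\to\infty$, and we do not determine the optimal constant for a dictionary of fixed size. The speed of convergence in Theorem 10 may depend on the loss. Unbounded losses, including the unclipped logarithmic loss, are not covered.

## 6 An Algorithm for Least Squares

For square loss on $[0,1]$, procedure (4) is explicit. Set

$$\beta=\min\Big\{1,\frac{2\sqrt d}{\sqrt r+\sqrt d}\Big\},\qquad k=\frac2\beta-1.$$

1. Given $w_t$ and $x$, let $\hat f_t(x)$ be the largest $a\in[0,1]$ such that
$$\sum_jw_{t,j}\big(1-\beta a^2+\beta f_j(x)^2\big)^{-k}\le1.$$
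2. Multiply $w_{t,j}$ by $\big(1-\beta(Y_t-\hat f_t(X_t))^2+\beta(Y_t-f_j(X_t))^2\big)^{-k}$ and renormalize.
3. Output the average of $\hat f_1,\dots,\hat f_n$.

Step 1 is a monotone one-dimensional search. It enforces (3) for all $y$, for the following reason. The left side of (3) is convex in $y$, so only $y=0$ and $y=1$ matter. It increases with $a$ when $y=0$ and decreases with $a$ when $y=1$. Lemma 4 guarantees a point satisfying both constraints, so the largest point satisfying the first also satisfies the second.

The choice $\beta=1$ requires no knowledge of $\delta$. For every $\delta$, it gives

$$\mathcal E(\hat f)\le\frac{\ln(N/\delta)}n\quad\text{with probability at least }1-\delta.$$

By Theorem 10, this single procedure is asymptotically minimax for all $\delta\le1/N$ with $\ln(1/\delta)=o(n)$.

## 7 Discussion and Related Work

The minimax study of aggregation goes back to Nemirovski [14] and Tsybakov [19]. Optimal rates in expectation were obtained by averaging sequential predictors [3, 9]. The closest earlier work is that of Audibert [2], who treats general losses with attention to constants. His lower bounds refine Assouad's lemma. They use a hypercube of distributions, on which the learner recovers some of the coordinates. In (5), by contrast, the learner gains almost nothing until it can confine the index to a short list. Recently, Høgsgaard, Rebeschini and Wegel [8] showed that plain exponential weights also attain the optimal rate in expectation.

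Audibert [1] showed that progressive mixture rules are suboptimal in deviation, and proposed the star algorithm. Further procedures with the optimal deviation rate appear in [10, 11, 25]. Closest to ours is that of van der Hoeven, Zhivotovskiy and Cesa-Bianchi [20], which uses a second-order term in the regret to cancel martingale fluctuations. These works assume strong convexity or exp-concavity and do not identify the minimax constant. Minimax quantiles as a general criterion are studied in [13].

For adversarial sequences, leading constants were known for absolute loss [4] and for mixable losses [7, 22]. Rakhlin and Sridharan [15] bound the regret of general convex losses by offset Rademacher complexities, which were carried over to i.i.d. data in [12]. The proof of Lemma 8 uses their device of dominating a linear fluctuation by a quadratic offset. Lemma 7 is a Bernstein-type condition. Relations between such conditions and mixability are developed in [21].

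Several other ingredients are classical. Maximizing the value of information under a constraint on mutual information is due to Stratonovich [18]. The substitution step in Lemma 4 follows the pattern of Vovk's algorithm [22]. Non-exponential multiplicative updates appear in the Prod algorithm [5], and the product martingale in Theorem 5 is of the kind used in inference by betting [23]. Finally, the last step of Theorem 9 combines Wolfowitz's strong converse [24] with Haroutunian's change of measure [6]. The constraint in Definition 1 is accordingly a relative of the sphere-packing exponent for list decoding [16].

## Appendix A: Proofs

**Proof of Lemma 2.** The quantities $\operatorname{val}$, $I$, $D$ and the total mass are positively homogeneous. They add when arrays are placed on disjoint sets of labels $s$. This proves concavity. Monotonicity and the range are immediate, and the scaling inequalities follow from concavity and $V(0,0)\ge0$.

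By compactness, there is a finite set $F\subseteq\mathcal Y$, with $|F|\ge2$, on which no prediction has identically zero loss. Let $P$ have a single label $s$ and make $u=y$ uniform on $F$. Then $v=\operatorname{val}(P)>0$.

Taking $Q=P$ gives $V(\ln|F|,0)\ge v$. Taking $Q$ to be a point mass on an atom of $P$ gives $V(0,\ln|F|)\ge v$. Concavity yields the last claim with $c_\ell=v/\ln|F|$. ∎

**Proof of Lemma 3.** Applying (2) to probability arrays shows that the infimum is at least $V(r,d)$.

For the converse, let $W(r',d',p,q)$ be the supremum of $\operatorname{val}(P)$ over arrays with

$$I(Q)\le r',\qquad D(Q\|P)\le d',\qquad |P|=p,\qquad |Q|=q.$$

As in Lemma 2, $W$ is concave and positively homogeneous, and $W\le p$. Point masses are feasible near $z=(r,d,1,1)$, so $W$ is finite there. It therefore has a supergradient $\xi=(\lambda,\mu,\alpha,\gamma)$ at $z$.

Homogeneity gives $\langle\xi,z\rangle=W(z)=V(r,d)$. Hence $W(z')\le\langle\xi,z'\rangle$ for all $z'$. Monotonicity gives $\lambda,\mu\ge0$. Increasing both by an arbitrarily small amount produces a certificate. ∎

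**Proof of Lemma 4.** Write $\ell_j(y)=\ell(b_j,y)$. For each $y$, the function

$$g\mapsto\sum_jw_j\Big(1+\frac{\alpha-g+\ell_j(y)}\mu\Big)^{-\mu/\lambda}$$

increases continuously from $0$ to $\infty$ on $(-\infty,\ \mu+\alpha+\min_j\ell_j(y))$. Let $g(y)$ be the point where it equals $e^{\gamma/\lambda}$. Put

$$T_j(y)=1+\frac{\alpha-g(y)+\ell_j(y)}\mu>0.$$

It suffices to find $a$ with $\ell(a,\cdot)\le g$.

Let $m$ be a finitely supported probability measure on $\mathcal Y$. Define arrays with a single label $s$ by

$$Q(j,y)=e^{-\gamma/\lambda}\,\nu(y)\,w_j\,T_j(y)^{-\mu/\lambda},\qquad P(j,y)=\frac{Q(j,y)}{T_j(y)},$$

where $\nu(y)$ is chosen so that $\sum_jP(j,y)=m(y)$. The outcome marginal of $Q$ is $\nu$. Therefore

$$\lambda I(Q)\le\lambda D(Q\|w\otimes\nu)=-\mu\sum Q\ln T-\gamma|Q|,$$

$$\mu D(Q\|P)=\mu\sum Q\ln T+\mu(|P|-|Q|).$$

Substituting into (2) and using $Q=PT$ gives

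$$H(m)-\sum P\ell_j\ \le\ \operatorname{val}(P)\ \le\ \sum P(\mu-\mu T+\alpha)\ =\ \sum P(g-\ell_j).$$

Thus

$$H(m)\le\sum_ym(y)g(y)\quad\text{for every finitely supported probability measure } m. \tag{6}$$

By the minimax theorem [17], (6) implies that for each finite $F\subseteq\mathcal Y$ some $a$ satisfies $\ell(a,y)\le g(y)$ on $F$. Compactness of $\mathcal A$ gives one $a$ that works for all $y$.

Finally, $g(y)$ is continuous in $(w,b_1,\dots,b_N)$ for each $y$. The set of valid predictions therefore has a closed graph and nonempty compact values. It admits a Borel selection by the Kuratowski–Ryll-Nardzewski theorem. ∎

**Proof of Theorem 5.** Fix an index $j$ of minimal risk. Put

$$T_t=T\big(\hat f_t(X_t),f_j(X_t),Y_t\big),\qquad e_t=\mathcal E(\hat f_t).$$

By (3), the total unnormalized weight grows by a factor of at most $e^{\gamma/\lambda}$ per step. Hence $N^{-1}\prod_tT_t^{-\mu/\lambda}\le e^{n\gamma/\lambda}$, that is,

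$$-\mu\sum_t\ln T_t\le\lambda\ln N+n\gamma. \tag{7}$$

Conditionally on the first $t-1$ observations, $T_t$ has mean $\bar T_t=1+(\alpha-e_t)/\mu>0$. The product $\prod_tT_t/\bar T_t$ therefore has mean one. By Markov's inequality, with probability at least $1-\delta$,

$$\sum_t\ln T_t\le\ln\frac1\delta+\sum_t\ln\bar T_t\le\ln\frac1\delta+\frac1\mu\sum_t(\alpha-e_t).$$

Together with (7), this gives $\frac1n\sum_te_t\le\lambda r+\mu d+\alpha+\gamma$. Convexity of the loss proves the first claim, and Lemma 3 proves the second.

For the remaining claims, fix $\varepsilon>0$. By concavity of $V(\cdot,0)$, there are $\lambda>0$ and $\gamma$ with $\lambda r+\gamma\le V(r,0)+\varepsilon$ such that $\operatorname{val}(P)\le\lambda I(P)+\gamma$ for all probability arrays. Given $w$, $b_j$ and $m$ as in the preceding proof, put

$$g(y)=\gamma-\lambda\ln\sum_jw_je^{-\ell_j(y)/\lambda},\qquad P(j,y)=m(y)\,w_j\,e^{(g(y)-\gamma-\ell_j(y))/\lambda}. \tag{8}$$

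Then $\lambda I(P)+\gamma\le\sum P(g-\ell_j)$. So (6) holds again, and some $a$ satisfies $\ell(a,\cdot)\le g$.

With exponential weights at rate $1/\lambda$, the values of $g$ telescope. The regret is at most $\lambda\ln N+n\gamma$. Averaging the predictors on i.i.d. data gives expected excess risk at most $\lambda r+\gamma$. Now let $\varepsilon\to0$. ∎

**Proof of Lemma 6.** Write $V=V(r,d)$, and let

$$\kappa=\sup_{m,\ \sigma\ne0}\frac{H(m+\sigma)-H(m)}{|\sigma|}\in[0,1],$$

where $m$ and $\sigma$ are finitely supported nonnegative measures. Since $H$ is nondecreasing,

$$\operatorname{val}(P)\le\operatorname{val}(P')+\kappa|P-P'|\qquad\text{whenever }P'\le P. \tag{9}$$

*Step 1: a fixed array.* Choose $m$ and $\sigma$ with $|\sigma|=1$ and $H(m+\sigma)-H(m)>\kappa-\varepsilon$. Let $F$ be the support of $m+\sigma$, and let $u$ range over $F$ and one extra label $*$. Writing $\mathbf e$ for a unit point mass, define, for $\tau>0$,

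$$R^\circ=(\mathbf e_*+\tau\mathbf 1_F)\otimes(m+\tau\mathbf 1_F),\qquad P^\circ=R^\circ+\sum_y\sigma(y)\,\mathbf e_{(y,y)}.$$

As $\tau\to0$, the value of $P^\circ$ tends to $H(m+\sigma)-H(m)$, because $\min_a\ell(a,y)=0$. Fix $\tau$ such that $\operatorname{val}(P^\circ)\ge\kappa-\varepsilon$.

Since $R^\circ\le P^\circ$, we have $D(R^\circ\|P^\circ)\le|\sigma|=1$. Also $P^\circ\le K^\circ R^\circ$ for some finite $K^\circ$. These objects depend only on $\varepsilon$ and the loss.

*Step 2: truncation.* By Lemma 2, there are probability arrays $P,Q,R$, with $R$ null, such that

$$D(Q\|R)\le(1-2\varepsilon)r,\qquad D(Q\|P)\le(1-2\varepsilon)d,\qquad\operatorname{val}(P)\ge(1-3\varepsilon)V.$$

Define $k$ by $\ln k=1+\varepsilon^{-1}\ln(1/\varepsilon)$. At each atom, let $p,q,\rho$ be the masses of $P,Q,R$, and perform two operations in order.

(i) If $q>k\rho$, multiply both $p$ and $q$ by $\theta=k\rho/q$.

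(ii) If now $p>q/\varepsilon$, lower $p$ to $q/\varepsilon$.

The resulting arrays satisfy $Q'\le kR$, $P'\le(k/\varepsilon)R$ and $D(Q'\|R)\le D(Q\|R)$. Neither operation increases $D(q\|p)$, so

$$\Delta:=D(Q\|P)-D(Q'\|P')\in[0,d].$$

Operation (i) removes the same fraction $1-\theta$ of $p$ and of $D(q\|p)$. At an atom where it applies, (1) with $\phi=\ln\varepsilon$ gives

$$(1-\varepsilon)p\le D(q\|p)+q\ln(1/\varepsilon)\le D(q\|p)+\varepsilon D(q\|\rho).$$

The second inequality uses $D(q\|\rho)\ge q(\ln k-1)$. During operation (ii), the derivative of $D(q\|p)$ in $p$ is $1-q/p\ge1-\varepsilon$. Summing over atoms gives $(1-\varepsilon)|P-P'|\le\Delta+\varepsilon r$, and so

$$|P-P'|\le\Delta+2\varepsilon(r+d). \tag{10}$$

We also have $|Q-Q'|\le r/(\ln k-1)\le r$.

*Step 3: restoring the value.* Place the arrays of Step 1 on a new label $s$, and set

$$P''=P'+\Delta P^\circ,\qquad Q''=Q'+\Delta R^\circ,\qquad R''=R+\Delta R^\circ.$$

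Then $R''$ is null, $D(Q''\|R'')\le D(Q\|R)$ and $D(Q''\|P'')\le D(Q\|P)$. By (9) and (10),

$$\operatorname{val}(P'')\ge\operatorname{val}(P)-\kappa|P-P'|+\Delta(\kappa-\varepsilon)\ge\operatorname{val}(P)-3\varepsilon(r+d).$$

*Step 4: normalization.* The three masses differ from one by $O(r+d)$, with a constant depending only on $\varepsilon$ and the loss. Choose $t_0\le\ln 2$ so that they lie in $[1-\varepsilon,1+\varepsilon]$, and normalize the arrays.

For any two arrays, $D(Q/|Q|\,\|\,P/|P|)\le D(Q\|P)/|Q|$. Since $1-2\varepsilon\le(1-\varepsilon)^2$, the two divergence bounds follow. The ratio bounds hold with $K=2\max\{k/\varepsilon,K^\circ\}$. Finally, $r+d\le V/c_\ell$, so the value bound holds with $C_\ell=4+3/c_\ell$. ∎

**Proof of Lemma 7.** By homogeneity, assume $|m|=1$. Write $Z=Z_b$, $v=\sum mZ^2$ and $\theta=r/(r+d)$. For $u\in\{\pm1\}$, define the probability arrays

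$$R(u,y)=\frac{m(y)}2,\qquad Q=R\,(1+u\theta\eta Z),\qquad P=R\,(1+u\eta Z).$$

Bounding relative entropy by the $\chi^2$-divergence and using $|\eta Z|\le1/2$, we obtain

$$D(Q\|R)\le\theta^2\eta^2v\le cr,\qquad D(Q\|P)\le2(1-\theta)^2\eta^2v\le cd,$$

where $c=2\eta^2v/(r+d)$. Predicting $b$ when $u=1$ and $a$ when $u=-1$ shows that

$$\frac12\Big(\sum mZ+\eta v\Big)\le\operatorname{val}(P)\le V(cr,cd)\le(1+c)V\le V+\frac{\eta v}4.$$

Rearranging proves the claim. ∎

**Proof of Lemma 8.** Write $V=V(r,d)$, and let $\Lambda$ be any set of $M$ indices. We show that the average of $\mathcal E_j(f)$ over $\Lambda$ is at least $\operatorname{val}(P)-\varepsilon V$ when $M$ is large enough.

For each $s$, let $U_j$, $j\in\Lambda$, be independent with law $w_s$. Put

$$g_{s,u}(y)=\frac{P(s,u,y)}{w_s(u)},\qquad \bar g_s=\frac1M\sum_{j\in\Lambda}g_{s,U_j},\qquad m_s=\mathbb E\,\bar g_s=\sum_uP(s,u,\cdot).$$

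By (5), the average risk of $f$ under the distributions $P_j$, $j\in\Lambda$, is at least $\sum_s\mathbb EH(\bar g_s)$. Hence

$$\frac1M\sum_{j\in\Lambda}\mathcal E_j(f)\ge\operatorname{val}(P)-\sum_s\big(H(m_s)-\mathbb EH(\bar g_s)\big). \tag{11}$$

Fix $s$ and drop it from the notation. Let $a$ attain $H(m)$, and define $Z_b$ and $\eta$ as in Lemma 7. Since $\mathbb E\,\bar g=m$,

$$H(m)-\mathbb EH(\bar g)=\mathbb E\sup_b\sum_y\bar g(y)Z_b(y).$$

Let $\theta=\varepsilon/4$. Since $\sum mZ_b\le0$, we have $\sum mZ_b\le\theta\sum mZ_b$. Lemma 7 therefore gives

$$\begin{aligned}
H(m)-\mathbb EH(\bar g)&\le2\theta V|m|+\mathbb E\sup_b\sum_y\Big((\bar g-m)Z_b-\frac{\theta\eta}2mZ_b^2\Big)\\
&\le2\theta V|m|+\frac1{2\theta\eta M}\sum_{y:\,m(y)>0}\frac{\operatorname{Var}g_U(y)}{m(y)}.
\end{aligned} \tag{12}$$

In the second line we maximized each summand separately over the value of $Z_b(y)$, using that $\bar g(y)=0$ whenever $m(y)=0$.

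It remains to bound the variances. Put $\chi(y)=\mathbb E(g_U(y)-\nu(y))^2/\nu(y)$.

- If $m(y)\ge\nu(y)/2$, then $\operatorname{Var}g_U(y)/m(y)\le2\chi(y)$.
- Otherwise $\chi(y)\ge\nu(y)/4$. Since $g_U\le K\nu$, we get $\operatorname{Var}g_U(y)/m(y)\le K\nu(y)\le4K\chi(y)$.

Summing over $s$ as well, and using $P\le KR$ and (1),

$$\sum_{s,y}\chi_s(y)=\sum\frac{(P-R)^2}R\le4K\sum\big(\sqrt P-\sqrt R\big)^2\le8K(r+d).$$

By Lemma 2, $(r+d)/\eta\le C_0V$ with $C_0=\max\{8,2/c_\ell\}$. The sum subtracted in (11) is thus at most

$$\frac{\varepsilon V}2+\frac{64\,C_0K^2V}{\varepsilon M}.$$

This is at most $\varepsilon V$ for $M=\lceil128\,C_0K^2/\varepsilon^2\rceil$. ∎

**Proof of Theorem 9.** Take $\varepsilon\in(0,1/4)$ and the construction (5), and fix a procedure. Let $J$ be uniform on $\{1,\dots,N\}$. Let $\mathbf P$ and $\mathbf Q$ be the joint laws of $J$, the sample and the internal randomness when the sample is drawn from $P_J$ and $Q_J$, respectively. Define $\mathbf R$ in the same way, with observations drawn from $\nu_s(y)\prod_iw_s(u_i)$. Let $E$ be the event $J\in\Lambda(\hat f)$.

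*The event $E$ is unlikely under $\mathbf Q$.* Under $\mathbf R$, the index $J$ is independent of $\hat f$, so Lemma 8 gives $\mathbf R(E)\le M/N$.

Under $\mathbf Q$, the log-likelihood ratio $\ln(d\mathbf Q/d\mathbf R)$ is a sum of $n$ independent copies of $\iota=\ln(Q/R)$. For $0\le t\le K$,

$$t\ln^2t\le(2+\ln K)(t\ln t-t+1).$$

Indeed, the right side minus the left vanishes at $t=1$ and has derivative $\ln t\,(\ln K-\ln t)$. It follows that $\mathbb E\,\iota\le(1-\varepsilon)r$ and $\mathbb E\,\iota^2\le(2+\ln K)r$.

Split $E$ according to whether the log-likelihood ratio exceeds $(1-\varepsilon/2)\ln N$. Chebyshev's inequality gives

$$\zeta:=\mathbf Q(E)\le\frac{4(2+\ln K)}{\varepsilon^2\ln N}+MN^{-\varepsilon/2}. \tag{13}$$

The right side tends to zero as $N\to\infty$, uniformly in $n$, $\delta$ and the procedure.

*Change of measure.* Let $h_2$ denote the binary entropy. By the data-processing inequality,

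$$(1-\varepsilon)\ln\frac1\delta\ \ge\ nD(Q\|P)=D(\mathbf Q\|\mathbf P)\ \ge\ (1-\zeta)\ln\frac1{\mathbf P(E^c)}-h_2(\zeta).$$

If $\mathbf P(E^c)\le\delta$, this implies $(\varepsilon-\zeta)\ln(1/\delta)\le h_2(\zeta)$. That is impossible for large $N$, by (13) and $\delta\le1/2$. Hence there is an index $j$ such that, with probability greater than $\delta$ under $P_j$,

$$\mathcal E_j(\hat f)\ge\big(1-(C_\ell+1)\varepsilon\big)V(r,d).$$

Rescaling $\varepsilon$ proves part 1.

For part 2, use the construction with $d=0$. Then $Q=P$, so $\mathbf P(E)=\zeta$. Since $\mathcal E_J\ge0$,

$$\mathbb E\,\mathcal E_J(\hat f)\ge(1-\zeta)\big(1-(C_\ell+1)\varepsilon\big)V(r,0).$$

This bounds $\mathcal M(n,N)$. If an online strategy has regret at most $G$, averaging its predictors on this finite instance gives expected excess risk at most $G/n$. The same lower bound therefore holds for $\mathrm{Reg}(n,N)/n$. ∎

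**Proof of Corollary 11.** It suffices to show that $V(r,d)\le(1+o(1))V(r,0)$ when $r\to0$ and $d=o(r)$. Fix $\varepsilon$ and take the arrays of Lemma 6.

The function $\psi(x)=x^2\ln x^2-x^2+1$ satisfies $|\psi'(x)|=4x|\ln x|\le4\sqrt K\,|x-1|$ on $[0,\sqrt K]$. Apply this between $\sqrt{Q/R}$ and $\sqrt{P/R}$, and sum against $R$. By Cauchy–Schwarz and (1),

$$I(P)\le D(P\|R)\le D(Q\|R)+4\sqrt K\big(\sqrt{rd}+d\big).$$

The right side is eventually at most $r$. Then $V(r,0)\ge\operatorname{val}(P)\ge(1-C_\ell\varepsilon)V(r,d)$. Since $\varepsilon$ was arbitrary, the claim follows. ∎

**Proof of Proposition 12.** *Step 1: two moment inequalities.* Let $Y\in[0,1]$ have mean $p$, let $b\in[0,1]$, and put

$$Z=(Y-p)^2-(Y-b)^2=2(b-p)(Y-p)-(b-p)^2.$$

We claim that

$$\mathbb E\,e^{2Z}\le1,\qquad \mathbb E\,\frac1{1-Z}\le1. \tag{14}$$

The first inequality is Hoeffding's lemma. The second is trivial if $p\in\{0,1\}$. Otherwise $Z<1$ on $[0,1]$ and $1/(1-Z)$ is convex in $Y$, so we may assume that $Y$ is Bernoulli. Write $Z_0$ and $Z_1$ for the two values of $Z$. Then

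$$1-\frac p{1-Z_1}-\frac{1-p}{1-Z_0}=\frac{Z_0Z_1-\mathbb EZ}{(1-Z_0)(1-Z_1)}=\frac{(b-p)^2(1-p-b)^2}{(1-Z_0)(1-Z_1)}\ge0.$$

*Step 2: interpolation.* For $\beta\in(0,1)$, $k=2/\beta-1$ and $z\in[-1,1)$, we claim that

$$\frac{(1-\beta z)^{-k}-1}{2-\beta}\le(1-\beta)\frac{e^{2z}-1}2+\beta\Big(\frac1{1-z}-1\Big). \tag{15}$$

Both sides vanish at $z=0$. Their derivatives in $z$ are $h(\beta)$ and $(1-\beta)h(0)+\beta h(1)$, respectively, where

$$h(\beta)=e^{2\varphi(\beta)},\qquad\varphi(\beta)=\int_0^z\frac{dt}{1-\beta t}.$$

It therefore suffices to show that $h$ is convex on $[0,1]$ when $z\ge0$ and concave when $z\le0$. We have $h''=2h(\varphi''+2\varphi'^2)$, with

$$\varphi'=\int_0^z\frac{t\,dt}{(1-\beta t)^2},\qquad\varphi''=2\int_0^z\frac{t^2\,dt}{(1-\beta t)^3}.$$

For $z\ge0$, this is nonnegative. For $-1\le z\le0$, we have $\varphi''\le0$ and $|\varphi|\le1$. Cauchy–Schwarz gives $2\varphi'^2\le|\varphi||\varphi''|\le-\varphi''$, so $h''\le0$. This proves (15). Combining it with (14),

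$$\mathbb E\,(1-\beta Z)^{-k}\le1. \tag{16}$$

*Step 3: the certificate.* Let $P$ and $Q$ be arrays, and let $R=w_s(u)\nu_s(y)$ attain $I(Q)$. Let $a_s$ be the mean of $\nu_s/|\nu_s|$, chosen arbitrarily if $\nu_s=0$. Let $b_{s,u}$ attain $H(P(s,u,\cdot))$, and put $Z=\ell(a_s,y)-\ell(b_{s,u},y)$. Then $\operatorname{val}(P)\le\sum PZ$.

Apply (1) with $\phi=\ln(1-\beta Z)$, and then with $\phi=-k\ln(1-\beta Z)$. Using (16) in the second case, we get

$$D(Q\|P)\ge\sum Q\ln(1-\beta Z)+\beta\sum PZ,\qquad D(Q\|R)\ge-k\sum Q\ln(1-\beta Z).$$

Since $k\beta=2-\beta$, it follows that

$$\operatorname{val}(P)\le\frac{I(Q)}{2-\beta}+\frac{D(Q\|P)}\beta.$$

The case $\beta=1$ follows by taking a limit. Optimizing over $\beta$ gives the stated upper bound.

*Step 4: matching arrays.* Let $P_\theta$ be the array in which $u$ is a uniform sign and $y\in\{0,1\}$ has conditional mean $(1+u\theta)/2$. As $\theta,\theta'\to0$,

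$$I(P_{\theta'})=(1+o(1))\frac{\theta'^2}2,\qquad D(P_{\theta'}\|P_\theta)=(1+o(1))\frac{(\theta-\theta')^2}2. \tag{17}$$

Thus $P_\theta$ is feasible in Definition 1 for some $\theta\sim\sqrt{2r}+\sqrt{2d}$. Its value is $\theta^2/4\sim(\sqrt r+\sqrt d)^2/2$. This settles the case $d\le r$.

Next, let $P$ make $u=y$ Bernoulli with mean $p=1-e^{-d}$, and let $Q$ be the point mass at $(0,0)$. Then $I(Q)=0$, $D(Q\|P)=d$ and $\operatorname{val}(P)=p(1-p)\sim d$. For $d\ge r$, concavity now gives

$$V(r,d)\ge\tfrac12V(2r,2r)+\tfrac12V\big(0,2(d-r)\big)\ge(1-o(1))(r+d).\qquad∎$$

**Proof of Proposition 13.** Let $P,Q$ be feasible in Definition 1. Define $R$, $w_s$ and $b_{s,u}$ as in Step 3 above, with $w_s$ arbitrary if $Q(s)=0$. Put

$$Z(s,u,y)=\sum_{u'}w_s(u')\ell(b_{s,u'},y)-\ell(b_{s,u},y).$$

Convexity of the loss gives $\operatorname{val}(P)\le\sum PZ$.

Under $R$, conditionally on $(s,y)$, the variable $Z$ is centered and lies in an interval of length one. Hoeffding's lemma and Pinsker's inequality give, respectively,

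$$\sum QZ\le\sqrt{r/2},\qquad\sum QZ^2\le\tfrac14+\sqrt{r/2}.$$

If $d=0$, the first inequality proves the upper bound. Otherwise, apply (1) with $\phi=\ln(1-\beta Z)$, and use $\ln(1-x)\ge-x-x^2/(2(1-\beta))$ for $|x|\le\beta<1$. This yields

$$\operatorname{val}(P)\le\sqrt{r/2}+\frac d\beta+\frac\beta{2(1-\beta)}\Big(\frac14+\sqrt{r/2}\Big).$$

Taking $\beta=\sqrt{8d}$ proves the upper bound. For absolute loss, $\operatorname{val}(P_\theta)=\theta/2$, so (17) gives the matching lower bound. ∎

**Proof of Corollary 14.** Since $V(0,0)=0$ and $V$ is concave, $\lim_{r\to0}V(r,0)/r$ is the least $\lambda$ such that $\operatorname{val}(P)\le\lambda I(P)$ for all probability arrays.

By (8) with $\gamma=0$, this inequality implies $(1/\lambda)$-mixability. Conversely, suppose the loss is $(1/\lambda)$-mixable. For each $s$, let $a_s$ be the prediction obtained by mixing the Bayes predictions $b_{s,u}$ with weights $P(u\mid s)$. Apply (1) to $D(P\|R)$, where $R$ attains $I(P)$, with $\phi=(\ell(a_s,y)-\ell(b_{s,u},y))/\lambda$. This gives $\operatorname{val}(P)\le\lambda I(P)$. The limit is therefore $1/\eta_*$, and Theorem 10 proves the first claim.

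For $|a-y|^q$ on $[-B,B]$ with $1<q\le2$, [2, Corollary 4.5] states that the loss is mixable with $\eta=(q-1)/(qB^q)$. For the reverse bound, use $P_\theta$ with outcomes $\pm B$. Given $u=1$, the prediction $Bx$ has risk

$$B^q\Big(1-q\theta x+\tfrac12q(q-1)x^2+O(|x|^3)\Big).$$

Taking $x=\theta/(q-1)$ gives $\operatorname{val}(P_\theta)\ge(1-o(1))\,qB^q\theta^2/(2(q-1))$. By (17), $1/\eta_*\ge qB^q/(q-1)$. ∎
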